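\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{H}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp dimension-free rates of capped $\ell_p$ approximations for the composite $\ell_0$ regularization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of minimizing $\phi(x)+\lambda\|Bx\|_0$ is often replaced by its capped $\ell_p$ approximation with a large parameter $\gamma$. Li and Zhang proved that this approximation converges as $\gamma\to\infty$ if $\phi$ is a level bounded function composed with a linear mapping. We first replace their hypothesis by a condition on $\phi$ that is necessary and sufficient for convergence for all $B$ and $\lambda$. We then determine the speed of convergence, uniformly in the size and the conditioning of $B\in\R^{m\times n}$. For data fitting functions with one-sided smoothness of order $q\in(0,2]$, the worst gap between the optimal values, divided by $m+n$, has exact order $\gamma^{-1/(p/q+(p-1)_+)}$ for totally unimodular matrices. It has exact order $(\log\gamma)^{-1/d}$ for local integer matrices on a $d$-dimensional grid. For matrices whose rows come from a finite set of stencils, it tends to zero if and only if no stencil has more than two entries.
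\end{abstract}

\section{Introduction}
Many signals and images become sparse after a linear transform, such as a difference operator or a wavelet frame. Let the data fitting function $\phi:\R^n\to\bar\R:=\R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $B\in\R^{m\times n}$ and $\lambda>0$. The composite $\ell_0$ regularization problem is
\begin{equation}\label{P0}
\min\{\Phi(x):=\phi(x)+\lambda\|Bx\|_0: x\in\R^n\}.
\end{equation}
A common way to remove the discontinuity of the regularizer is to fix $p>0$, take $\gamma$ large and solve the capped $\ell_p$ problem
\begin{equation}\label{Pg}
\min\{\Psi_\gamma(x):=\phi(x)+\lambda\psi_\gamma(Bx): x\in\R^n\},\qquad
\psi_\gamma(y):=\sum_{i=1}^m\min(\gamma|y_i|^p,1).
\end{equation}
The functions $\Psi_\gamma$ increase pointwise to $\Phi$, and $0\le\inf\Phi-\inf\Psi_\gamma\le\lambda m$.

The work closest to ours is that of Li and Zhang \cite{LZ}, which extends \cite{CJPT,FW}. They show that both problems have optimal solutions if $\phi$ is asymptotically level stable. Their approximation theorem \cite[Theorem 4.4]{LZ} assumes more, namely that $\phi=f\circ A$ with $A$ linear and $f$ lower semicontinuous and level bounded. It asserts that $\min\Psi_\gamma\to\min\Phi$ and that cluster points of optimal solutions to \eqref{Pg} solve \eqref{P0}. It gives no rate. They also prove that the approximation is eventually exact for two families of functions $\phi$ with finitely many values.

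For non-composite regularizers, consistency was studied in \cite{LPLV}, and exactness of the capped $\ell_1$ and related penalties in \cite{BC,LPLV,LBP}. For composite regularizers, Bian, Tao and Wu \cite{BTW} recently proved exactness when $p=1$, $B$ has full row rank, $\phi=f\circ A$ with $f$ convex and $L_f$-Lipschitz, and $\lambda\gamma>\|A\|L_f/\sigma_{\min}(B^\top)$. These results concern one problem at a time. The value of $\gamma$ that they require may grow without bound as the resolution increases, and redundant transforms do not have full row rank. We are not aware of published convergence rates that are uniform in the size and the conditioning of $B$.

To measure uniform convergence, fix $p,\lambda,L>0$ and $0<q\le2$. For a class $\mathcal B$ of matrices of arbitrary sizes, define
\begin{equation}\label{E}
E_{\mathcal B}(\gamma):=\sup\Big\{\frac{\inf\Phi-\inf\Psi_\gamma}{m+n}:\ m,n\ge1,\ B\in\mathcal B\cap\R^{m\times n},\ \phi\text{ satisfies H\ref{H2}}\Big\}.
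\end{equation}
Here H\ref{H2} is a one-sided smoothness condition with exponent $q$ and constant $L$, stated in Section \ref{sec:pre}. It requires neither convexity nor level boundedness. The trivial bound is $E_{\mathcal B}\le\lambda$. We write $\asymp$ for equality up to positive constant factors as $\gamma\to\infty$. Our results are the following.
\begin{itemize}
\item We characterize the functions $\phi$ for which $\inf\Psi_\gamma\to\inf\Phi$ for all $B$ and $\lambda$. All asymptotically level stable functions qualify, so the additional hypothesis of \cite[Theorem 4.4]{LZ} is not needed. Moreover, an optimal support is identified at a finite $\gamma$ (Theorem \ref{thm:asy}).
\item For totally unimodular matrices, which include first differences on every graph,
\[
E_{\mathcal B}(\gamma)\asymp\gamma^{-\theta},\qquad \theta:=\frac1{p/q+(p-1)_+}
\]
(Theorem \ref{thm:TU}).
\item For local integer matrices on $\Z^d$, which include filter banks with integer coefficients,
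\[
E_{\mathcal B}(\gamma)\asymp(\log\gamma)^{-1/d}
\]
for all $d$, $p$ and $q$ (Theorem \ref{thm:loc}). The lower bound is the main construction of the paper.
\item For matrices generated by a finite set of stencils, with no restriction on the geometry, $E_{\mathcal B}(\gamma)\to0$ if and only if every stencil has at most two entries (Theorem \ref{thm:st}).
\end{itemize}

Section \ref{sec:pre} introduces the two hypotheses on $\phi$. Section \ref{sec:asy} treats a fixed problem, and Section \ref{sec:free} proves the dimension-free results. Section \ref{sec:con} concludes the paper. A grid layout used in Section \ref{sec:free} is given in the Appendix.

\section{Two classes of data fitting functions}\label{sec:pre}
This section fixes notation and states our hypotheses. A vector \emph{satisfies} a row of $B$ if their inner product is zero, and \emph{violates} it otherwise. Thus $\|Bx\|_0$ counts the rows violated by $x$. We often write a row as a linear form or as a homogeneous equation. Let $B_I$ consist of the rows indexed by $I$, and put
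\[
\tau:=\gamma^{-1/p},\qquad I_\gamma(x):=\{i:|(Bx)_i|<\tau\}.
\]
Then
\begin{equation}\label{split}
\psi_\gamma(Bx)=m-|I|+\gamma\|B_Ix\|_p^p\qquad\text{for }I=I_\gamma(x).
\end{equation}

\begin{hypothesis}\label{H1}
For every linear subspace $V\subseteq\R^n$,
\[
\lim_{\varepsilon\downarrow0}\ \inf\{\phi(x):\dist(x,V)\le\varepsilon\}=\inf_V\phi ,
\]
where the value $+\infty$ is allowed.
\end{hypothesis}

Let $\phi_\infty(x):=\liminf_{x'\to x,\,t\to\infty}\phi(tx')/t$. Following \cite{AT}, $\phi$ is \emph{asymptotically level stable} if it has the following property. Whenever $\rho>0$, $\{t_k\}$ is bounded, $\phi(x^k)\le t_k$, $\|x^k\|_2\to\infty$ and $x^k/\|x^k\|_2\to\bar x$ with $\phi_\infty(\bar x)=0$, we have $\phi(x^k-\rho\bar x)\le t_k$ for all large $k$. The next proof uses the least-norm argument of \cite{AT}.

\begin{proposition}\label{prop:als}
If $\phi$ is asymptotically level stable and bounded below, then it satisfies H\ref{H1}.
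\end{proposition}
\begin{proof}
Let $\alpha$ be the limit in H\ref{H1}. Since $\alpha\le\inf_V\phi$, we may assume $\alpha<\infty$. Let $x^k$ be a point of least norm in the nonempty closed set
\[
C_k:=\{x:\phi(x)\le\alpha+1/k,\ \dist(x,V)\le1/k\}.
\]
Suppose that $\|x^k\|_2\to\infty$ and $x^k/\|x^k\|_2\to\bar x$ along a subsequence. Then $\bar x\in V$. Also $\phi_\infty(\bar x)=0$, because $\phi$ is bounded below and $\phi(x^k)$ is bounded above. Hence $x^k-\bar x\in C_k$ for large $k$ in the subsequence. Since $\langle x^k,\bar x\rangle\to\infty$, this point eventually has smaller norm than $x^k$, a contradiction. So $\{x^k\}$ is bounded, and any cluster point $x$ satisfies $x\in V$ and $\phi(x)\le\alpha$.
\end{proof}

For rates we need a quantitative hypothesis.

\begin{hypothesis}\label{H2}
The function $\phi$ is finite and bounded below, and for every $x$ there is $g\in\R^n$ such that
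\[
\phi(x+u)\le\phi(x)+\langle g,u\rangle+L\|u\|_q^q\qquad\text{for all }u\in\R^n.
\]
\end{hypothesis}

\begin{example}
The following functions satisfy H\ref{H2}.
\begin{itemize}
\item[(i)] $\|Ax-b\|_q^q$, if $2\|Au\|_q^q\le L\|u\|_q^q$ for all $u$. For $q\le1$ this follows from the subadditivity of $|\cdot|^q$. For $q>1$ it follows from $|s+t|^q\le|s|^q+q|s|^{q-1}\operatorname{sgn}(s)t+2|t|^q$. If $A$ is a sampling operator or a convolution with a fixed finite kernel, $L$ does not depend on the resolution.
\item[(ii)] With $q=2$, every function that is bounded below and has a $2L$-Lipschitz gradient. This covers logistic losses and many nonconvex robust losses.
\end{itemize}
All our lower bounds use the denoising function
\begin{equation}\label{den}
\phi_b(x):=\tfrac L2\|x-b\|_q^q .
\end{equation}
\end{example}

\begin{lemma}\label{lem:cont}
Let $\phi$ satisfy H\ref{H2}. If $\|u\|_\infty\le\delta$ with $0<\delta\le1$, then
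\[
\phi(x+u)\le\phi(x)+\sqrt\delta\,(\phi(x)-\inf\phi)+2Ln\delta^{q/2}.
\]
In particular, $\phi$ is continuous and satisfies H\ref{H1}.
\end{lemma}
\begin{proof}
Let $t:=\delta^{-1/2}\ge1$. From $\inf\phi\le\phi(x-tu)$ and H\ref{H2} we get
\[
\langle g,u\rangle\le(\phi(x)-\inf\phi)/t+Lt^{q-1}\|u\|_q^q.
\]
Insert this in H\ref{H2} and use $1+t^{q-1}\le2t^q$. Continuity follows by also exchanging $x$ and $x+u$. For H\ref{H1}, take $x+u$ to be the projection of $x$ onto $V$.
\end{proof}

\section{Asymptotic approximation to problem \eqref{P0}}\label{sec:asy}
In this section the problem is fixed, and we show that H\ref{H1} is exactly what convergence requires. The link between penalty methods and lower semicontinuity of perturbation functions is classical; see \cite{RY}. We apply it to every possible support.

\begin{theorem}\label{thm:asy}
Let $\phi$ be proper, lower semicontinuous and bounded below, and let $p>0$.
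\begin{itemize}
\item[(i)] We have $\inf\Psi_\gamma\to\inf\Phi$ as $\gamma\to\infty$ for every matrix $B$ and every $\lambda>0$ if and only if $\phi$ satisfies H\ref{H1}.
\item[(ii)] If $\gamma^k\to\infty$ and $x^k$ minimizes $\Psi_{\gamma^k}$, then every cluster point of $\{x^k\}$ minimizes $\Phi$.
\item[(iii)] Under H\ref{H1}, there is $\gamma^*$ with the following property. If $\gamma>\gamma^*$, $x$ minimizes $\Psi_\gamma$ and $I=I_\gamma(x)$, then
\[
\inf_{\ker B_I}\phi+\lambda(m-|I|)=\inf\Phi .
\]
Every minimizer $z$ of $\phi$ on $\ker B_I$ then solves \eqref{P0}, and the support of $Bz$ is the complement of $I$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume H\ref{H1}. For each set $I$ of rows put
\[
c_I(\varepsilon):=\inf\{\phi(x):\|B_Ix\|_\infty\le\varepsilon\}+\lambda(m-|I|).
\]
Then $\inf\Phi=\min_Ic_I(0)$. Since $\dist(x,\ker B_I)$ is at most a constant times $\|B_Ix\|_\infty$, we have $c_I(\varepsilon)\uparrow c_I(0)$ as $\varepsilon\downarrow0$. By \eqref{split},
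\begin{equation}\label{low}
\Psi_\gamma(x)\ge c_I(\tau)+\lambda\gamma\|B_Ix\|_p^p\qquad\text{for }I=I_\gamma(x).
\end{equation}
Hence $\min_Ic_I(\tau)\le\inf\Psi_\gamma\le\inf\Phi$, which proves sufficiency in Item (i).

For large $\gamma$, each of the finitely many $I$ with $c_I(0)>\inf\Phi$ also has $c_I(\tau)>\inf\Phi$. By \eqref{low}, no such $I$ equals $I_\gamma(x)$ for a minimizer $x$. This proves the identity in Item (iii). The rest of Item (iii) follows from $\Phi(z)\le\phi(z)+\lambda(m-|I|)=\inf\Phi$.

Suppose next that H\ref{H1} fails for $V$, with limit $\alpha<\inf_V\phi$. Take $B$ with $\ker B=V$ and take $\lambda>\alpha-\inf\phi$. Then $\inf\Phi\ge\min\{\inf_V\phi,\ \inf\phi+\lambda\}>\alpha$. There are points $x^k$ with $Bx^k\to0$ and $\phi(x^k)\to\alpha$, so $\inf\Psi_\gamma\le\alpha$ for every $\gamma$. This proves necessity in Item (i).

For Item (ii), fix $\gamma$. For large $k$ we have $\Psi_\gamma(x^k)\le\Psi_{\gamma^k}(x^k)\le\inf\Phi$. By lower semicontinuity, $\Psi_\gamma(\bar x)\le\inf\Phi$ at each cluster point $\bar x$. Now let $\gamma\to\infty$.
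\end{proof}

\begin{remark}
The functions admitted in \cite[Theorem 4.4]{LZ} are asymptotically level stable \cite[Proposition 2.2]{LZ}. That theorem is therefore a special case of Proposition \ref{prop:als} and Theorem \ref{thm:asy}. If $\phi$ satisfies H\ref{H1} and has finitely many values, then $c_I(\tau)=c_I(0)$ for all $I$ when $\gamma$ is large. In that case \eqref{low} shows that \eqref{P0} and \eqref{Pg} have the same optimal solutions. This covers the two cases of exact approximation in \cite[Section 6]{LZ}.
\end{remark}

\section{Dimension-free approximation to problem \eqref{P0}}\label{sec:free}
We now study the quantity \eqref{E} for three kinds of matrix classes. Constants may depend on $p,q,\lambda,L$ and the class, but never on $m$, $n$, $B$, $\phi$ or $\gamma$. Each upper bound is proved by moving $x$ slightly so that most small entries of $Bx$ become zero. The following lemma records the cost of such a move.

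\begin{lemma}\label{lem:move}
Let $\phi$ satisfy H\ref{H2} and let $\Psi_\gamma(x)\le\inf\Psi_\gamma+\eta$. Suppose that $\|z-x\|_\infty\le\delta$ with $0<\delta\le1$, and that $z$ violates at most $\varepsilon m$ rows in $I_\gamma(x)$. Then
\[
\Phi(z)\le\inf\Psi_\gamma+2\eta+\lambda m(\varepsilon+\sqrt\delta)+2Ln\delta^{q/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{split}, $\|Bz\|_0\le\psi_\gamma(Bx)+\varepsilon m$. Also $\phi(x)\le\Psi_\gamma(x)\le\inf\phi+\lambda m+\eta$. Apply Lemma \ref{lem:cont}.
\end{proof}

\subsection{When $B$ is totally unimodular}
A matrix is totally unimodular if all its minors lie in $\{0,\pm1\}$. Let $\mathcal U$ be the class of these matrices. The Hoffman--Kruskal theorem \cite{HK} says that, for $B\in\mathcal U$, a polytope defined by integer lower and upper bounds on $w$ and $Bw$ has integer vertices. The unbiased rounding that results from it is known; see Doerr \cite{Do}.

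\begin{theorem}\label{thm:TU}
Let $\theta:=1/(p/q+(p-1)_+)$.
\begin{itemize}
\item[(i)] Let $B\in\mathcal U$, let $\phi$ satisfy H\ref{H2} and let $\gamma>0$. For every $x$ there is $z$ with
\[
\|z-x\|_\infty\le\gamma^{-\theta/q},\qquad\Phi(z)\le\Psi_\gamma(x)+(Ln+\lambda m)\gamma^{-\theta}.
\]
\item[(ii)] $E_{\mathcal U}(\gamma)\asymp\gamma^{-\theta}$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $h:=\gamma^{-\theta/q}$. The point $x/h$ lies in the polytope
\[
\{w:\lfloor x/h\rfloor\le w\le\lceil x/h\rceil,\ \lfloor Bx/h\rfloor\le Bw\le\lceil Bx/h\rceil\}.
\]
It is therefore the mean of a random integer vertex $w$. Let $z:=hw$. Then $\mathbb Ez=x$ and $\|z-x\|_\infty\le h$, so H\ref{H2} gives $\mathbb E\phi(z)\le\phi(x)+Ln\gamma^{-\theta}$.

Let $t:=|(Bx)_i|$. If $t<h$, then $(Bw)_i$ takes only the values $0$ and $\operatorname{sgn}(Bx)_i$, and its mean is $(Bx)_i/h$. Thus in all cases $z$ violates row $i$ with probability at most $\min(1,t/h)$. We claim that
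\[
\min(1,t/h)\le\min(1,(t/\tau)^p)+\gamma^{-\theta}.
\]
For $p\le1$ this holds because $h=\tau$. For $p>1$, Young's inequality gives $t/h\le(t/\tau)^p+(\tau/h)^{p/(p-1)}$, and the last term equals $\gamma^{-\theta}$. Summing over $i$ proves the bound in Item (i) for $\mathbb E\Phi(z)$, and hence for some $z$.

It remains to prove the lower bound in Item (ii). Let $n=3N$ and let $B\in\mathcal U$ have the rows $x_{j+1}-x_j$. Put $k:=1$ if $p\le1$ and $k:=N$ otherwise. Take $\phi=\phi_b$ with
\[
b_j:=\eta\min\{1,(j-N)_+/k\},\qquad\eta:=(2\gamma)^{-1/p}k^{1-1/p}.
\]
Then $\Psi_\gamma(b)\le\lambda\gamma k(\eta/k)^p=\lambda/2$. A nonconstant vector $x$ has $\Phi(x)\ge\lambda$. A constant vector differs from $b$ by at least $\eta/2$ in at least $N$ entries, so
\[
\Phi(x)\ge\tfrac L2N(\eta/2)^q=2^{-q-1}L(2\gamma)^{-q/p}N^{q/(p\theta)}.
\]
This is at least $\lambda$ if $N=\lceil C\gamma^\theta\rceil$ with $C$ large enough. Hence $E_{\mathcal U}(\gamma)\ge\lambda/(12N)$.
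\end{proof}

\subsection{When $B$ is a local integer matrix}
Higher order differences and wavelet frames are in general not totally unimodular, but they act locally on a grid.

\begin{definition}
An integer matrix is \emph{$(d,R)$-local} if each row has $\ell_1$ norm at most $R$ and the columns can be placed at sites of $\Z^d$ so that two conditions hold. Each site carries at most $R$ columns, and any two columns in the support of one row are at $\ell_\infty$ distance at most $R$. The class of these matrices is denoted by $\mathcal L(d,R)$.
\end{definition}

A fixed bank of finite rational filters on $d$-dimensional images belongs to one such class at all resolutions, once denominators are cleared. Clearing denominators only rescales $\gamma$. A periodic grid is handled by folding it onto a cube.

The upper bound uses the shifting technique of Hochbaum and Maass \cite{HM}.

\begin{lemma}\label{lem:block}
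Let $B\in\mathcal L(d,R)$ and let $S$ be a positive integer. For every $x$ there is $z$ with $\|z-x\|_\infty\le(2R)^{RS^d}\tau$ that violates at most $dRm/S$ rows in $I_\gamma(x)$.
\end{lemma}
\begin{proof}
Partition $\Z^d$ into cubes of side $S$, with a uniformly random shift. The support of a given row meets more than one cube with probability at most $dR/S$. Fix a shift for which this happens to at most $dRm/S$ rows.

Consider one cube and the rows in $I_\gamma(x)$ supported in it. Their rank $k$ is at most $RS^d$. If $k>0$, choose a nonsingular $k\times k$ submatrix $D$ of these rows, with row set $J$. Add $-D^{-1}B_Jx$ to the entries of $x$ in the columns of $D$. The new vector satisfies the rows in $J$, and hence all the rows under consideration. We have $|\det D|\ge1$, and the cofactors of $D$ are at most $R^{k-1}$ in absolute value. So no entry changes by more than $kR^{k-1}\tau\le(2R)^k\tau$. Make this change in every cube.
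\end{proof}

For a matching lower bound we need a system on about $X^d$ sites with an approximate solution of accuracy $2^{-X^d}$ that cannot be repaired by giving up fewer than about $X^{d-1}$ rows. A long chain of halvings gives the accuracy, but one violated row breaks it. We protect the chain by nested error-correcting codes whose rates have a product bounded away from zero. The general idea comes from concatenated codes \cite{Fo} and coded fault-tolerant computation \cite{Sp}.

\begin{proposition}\label{prop:rob}
For each $d\ge1$ there is $C_d$ such that, for every real $X\ge C_d$, there are an $m\times n$ matrix $B\in\mathcal L(d,2d+2)$, a vector $b\in\R^n$ and a set $J$ of columns with the following properties:
\begin{itemize}
\item[(i)] $m+n\le C_dX^d$ and $|J|\ge X^{d-1}$.
\item[(ii)] $b_j=1$ for $j\in J$, $\|Bb\|_0\le|J|$ and $\|Bb\|_\infty\le2^{-X^d}$.
\item[(iii)] $|\{j\in J:x_j\ne0\}|\le\|Bx\|_0$ for every $x\in\R^n$.
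\end{itemize}
\end{proposition}
\begin{proof}
For $d=1$, put $T:=\lceil X\rceil$ and take the columns $y_0,\dots,y_T$. The rows are $y_{j-1}-2y_j$ for $1\le j\le T$, and $y_T$. Let $b_j:=2^{-j}$ and let $J$ consist of the column $y_0$. All three items are clear. From now on $d\ge2$.

\emph{Step 1: parameters.} Put $\mu_i:=4^d(i+1)^2$ for $i\ge0$, and assume $X\ge4\mu_0$. Let $r\ge1$ be the largest integer with $\prod_{i<r}4\mu_i\le X$. Define
\[
M_i:=\mu_i\quad(i<r-1),\qquad M_{r-1}:=\Big\lceil\frac{X}{4\prod_{i<r-1}4\mu_i}\Big\rceil .
\]
Then $\mu_i\le M_i\le4\mu_i\mu_{i+1}$ for $i<r$. Since $\mu_i$ grows polynomially, there is an integer $\Lambda\ge2$, depending only on $d$, with
\begin{equation}\label{Lam}
\Lambda2^{i-1}\ge4d\,(4\mu_i\mu_{i+1})^{4d}\qquad\text{for all }i\ge0.
\end{equation}
For $i<r$ put
\[
\rho_i:=4M_i,\qquad N_i:=M_i^d,\qquad t_i:=\rho_i^{d-1}-1,\qquad s_i:=N_i-t_i.
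\]
For $i\le r$ put
\[
\kappa_i:=\prod_{i\le j<r}\rho_j,\qquad S_i:=\Lambda4^i\kappa_i,\qquad T_i:=S_r^d\prod_{i\le j<r}s_j,\qquad a_i:=2^{-T_i}.
\]
We have $X\le\kappa_0\le2X$, $S_i=M_iS_{i+1}$ and $a_i=a_{i+1}^{s_i}$. Moreover, $t_i/N_i\le4^{d-1}/M_i\le1/(4(i+1)^2)$. The sum of these ratios is less than $1/2$, so
\begin{equation}\label{T0}
T_0=S_0^d\prod_{i<r}(1-t_i/N_i)\ge S_0^d/2\ge X^d.
\end{equation}

\emph{Step 2: circuits.} The cube of depth $0$ is $\{1,\dots,S_0\}^d$. Each cube $Q$ of depth $i<r$ is divided into cubes $Q_0,\dots,Q_{N_i-1}$ of depth $i+1$ and side $S_{i+1}$. A \emph{circuit} of depth $i$ is a pair $(Q,c)$, where $Q$ has depth $i$ and $c\in\{0,\dots,\kappa_i-1\}^{d-1}$. For $i<r$, its $j$-th \emph{child} is $(Q_j,\lfloor c/\rho_i\rfloor)$. Each circuit of depth $i+1$ is thus a child of exactly $\rho_i^{d-1}=t_i+1$ circuits.

Every circuit owns some variables, among them an input and an output, and some rows. A circuit of depth $r$ owns the variables $y_0,\dots,y_{T_r}$ and the rows $y_{j-1}=2y_j$. Its input is $y_0$ and its output is $y_{T_r}$.

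For a circuit of depth $i<r$, write $s,t,N$ for $s_i,t_i,N_i$. It owns variables $y_0,\dots,y_s$, with input $y_0$ and output $y_s$. These define two polynomials
\[
U_0(\zeta):=\sum_{j<s}y_j\zeta^j,\qquad W_0(\zeta):=\sum_{j<s}y_{j+1}\zeta^j.
\]
Its other variables are the coefficients of polynomials $U_k,W_k$ of degree less than $s+k$, for $1\le k\le t$. It owns the following rows.
\begin{itemize}
\item \emph{Difference rows} state, coefficient by coefficient, that $U_k=(1-\zeta)U_{k-1}$ and $W_k=(1-\zeta)W_{k-1}$.
\item \emph{Link rows} state, for $0\le j<N$, that the coefficient of $\zeta^j$ in $U_t$ equals the input of the $j$-th child, and that the coefficient of $\zeta^j$ in $W_t$ equals the output of that child.
\item If $i=0$, there is also a \emph{terminal row} $y_s=0$.
\end{itemize}
Since $t\le N/4$ and $N\ge256$, this circuit owns at most $N^2$ variables and at most $N^2$ rows. Every row has $\ell_1$ norm at most $3$, and every circuit owns at most twice as many rows as variables.

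\emph{Step 3: the matrix.} We replace each variable by a set of copies, which become columns of $B$. The copies of a variable are joined into a tree by rows stating that two copies are equal. These rows are owned by the circuit that owns the variable. Each row from Step 2 is imposed on one chosen copy of each of its variables.

By Lemma \ref{lem:lay} in the Appendix, this can be done so that $B$ is $(d,2d+2)$-local and uses only sites of the cube of depth $0$. Then $n\le(2d+2)(2\Lambda X)^d$ and $m\le3n$. Let $J$ contain one copy of the input of each circuit of depth $0$. Since $|J|=\kappa_0^{d-1}$, Item (i) holds.

\emph{Step 4: the vector $b$.} We assign values from depth $0$ downward. All copies of a variable get the same value, and all circuits with the same cube are treated alike. The inputs at depth $0$ are $1$.

Suppose that the circuits with cube $Q$ of depth $i$ have input $\xi$. If $i=r$, set $y_j:=2^{-j}\xi$. If $i<r$, set $y_j:=a_{i+1}^j\xi$ and define $U_k,W_k$ by the difference rows. Then use the coefficient of $\zeta^j$ in $U_t$ as the input of the circuits with cube $Q_j$.

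Every output at depth $i$ is now $a_i$ times the input, and $W_t=a_{i+1}U_t$ for $i<r$. Hence all link rows are satisfied. Only the $|J|$ terminal rows are violated, each with residual $a_0$. By \eqref{T0}, Item (ii) holds.

\emph{Step 5: proof of Item (iii).} Fix $x$. Call a circuit \emph{damaged} if it owns a row that $x$ violates. In an undamaged circuit, all copies of each variable agree. Call a circuit of depth $i$ \emph{correct} if it is undamaged and its output is $a_i$ times its input. An undamaged circuit of depth $r$ is correct.

Consider an undamaged circuit of depth $i<r$ with at most $t=t_i$ incorrect children. By its difference rows,
\[
W_t-a_{i+1}U_t=(1-\zeta)^t(W_0-a_{i+1}U_0).
\]
By its link rows, this polynomial has at most $t$ nonzero coefficients. Descartes' rule of signs says that a nonzero real polynomial with at most $t$ terms has at most $t-1$ positive roots, counted with multiplicity. Therefore the polynomial is zero. So $y_{j+1}=a_{i+1}y_j$ for all $j<s_i$, and the circuit is correct.

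Let $e_i$ and $f_i$ be the numbers of incorrect and of damaged circuits of depth $i$. Each of the $e_i-f_i$ undamaged incorrect circuits has at least $t_i+1$ incorrect children, while each child has exactly $t_i+1$ parents. Double counting gives $e_i-f_i\le e_{i+1}$. As $e_r=f_r$, we obtain
\[
e_0\le f_0+\dots+f_r\le\|Bx\|_0 .
\]
A correct circuit of depth $0$ has output $0$ by its terminal row, and hence input $0$. This proves Item (iii).
\end{proof}

We can now prove the main theorem on local matrices.

\begin{theorem}\label{thm:loc}
Let $d\ge1$ and $R\ge2d+2$.
\begin{itemize}
\item[(i)] $E_{\mathcal L(d,R)}(\gamma)\asymp(\log\gamma)^{-1/d}$.
\item[(ii)] There are constants $C$ and $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$, $B\in\mathcal L(d,R)$ and $\phi$ satisfying H\ref{H2}. Every minimizer of $\Psi_\gamma$ is within $\ell_\infty$ distance $\gamma^{-1/(2p)}$ of a point $z$ with
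\[
\Phi(z)\le\inf\Phi+C(m+n)(\log\gamma)^{-1/d}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For large $\gamma$, let $S$ be the largest positive integer with $(2R)^{RS^d}\le\tau^{-1/2}$. Then $S\asymp(\log\gamma)^{1/d}$. By Lemma \ref{lem:block}, Lemma \ref{lem:move} applies with $\delta=\sqrt\tau$ and $\varepsilon=dR/S$. The terms involving $\delta$ decay like powers of $\gamma$. Letting $\eta\downarrow0$ gives the upper bound in Item (i), and taking $\eta=0$ gives Item (ii).

For the lower bound, put $c_0:=\min(\lambda,L/2)$ and $X:=(p^{-1}\log_2(2\lambda\gamma/c_0))^{1/d}$. Take $B,b,J$ from Proposition \ref{prop:rob} and let $\phi=\phi_b$. If $x$ has $k$ nonzero entries in $J$, then
\[
\Phi(x)\ge\lambda k+\tfrac L2(|J|-k)\ge c_0|J|.
\]
On the other hand, $\Psi_\gamma(b)\le\lambda\gamma|J|2^{-pX^d}=c_0|J|/2$. Hence $E_{\mathcal L(d,R)}(\gamma)\ge c_0/(2C_dX)$.
\end{proof}

\begin{remark}
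The lower bound is attained by a single filter bank on periodic multichannel images. Pad every site to $2d+2$ columns and regard them as channels. Up to translation, only finitely many rows $\sigma$ can occur in $\mathcal L(d,2d+2)$. For each of them add a channel $z_\sigma$. At every site $v$ use the two rows $\sigma_v(x)+z_\sigma(v)$ and $z_\sigma(v)$, where $\sigma_v$ is the translate of $\sigma$ to $v$. This filter bank depends only on $d$.

Give $z_\sigma(v)$ the datum $0$ if $\sigma_v$ is a row of the matrix in Proposition \ref{prop:rob}, and a large datum $K$ otherwise. Minimizers of either objective stay within a distance of the data that does not depend on $K$. So, for large $K$, each pair of the second kind costs $2\lambda$ in both objectives, at minimizers and at the data. A pair of the first kind costs at least $\lambda$ in $\Phi$ when $\sigma_v(x)\ne0$. The same estimate for the gap follows, and the size is still $O(X^d)$.
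\end{remark}

\subsection{When $B$ is generated by finitely many stencils}
We finally remove the grid. A \emph{stencil} is a finite tuple of nonzero real numbers. For a finite set $\mathcal S$ of stencils, let $\mathcal G(\mathcal S)$ be the class of matrices in which the nonzero entries of each row, in some order, form a member of $\mathcal S$.

The first lemma uses correlated sampling, in the spirit of Kleinberg and Tardos \cite{KT}, over a F{\o}lner set.

\begin{lemma}\label{lem:two}
Suppose that all stencils in $\mathcal S$ have at most two entries, and let $0<\varepsilon,\delta<1/2$. There is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$, $B\in\mathcal G(\mathcal S)$ and $x$, some $z$ with $\|z-x\|_\infty\le\delta$ violates at most $5\varepsilon m$ rows in $I_\gamma(x)$.
\end{lemma}
\begin{proof}
Let $A$ contain $-\alpha/\beta$ and $-\beta/\alpha$ for all $(\alpha,\beta)\in\mathcal S$. Choose $K\ge1$ with $|a|\le K$ for $a\in A$ and $1/|\alpha|\le K$ for every stencil entry $\alpha$. The multiplicative group generated by $A$ is finitely generated and abelian. It therefore has a finite nonempty subset $F$ with
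\[
|\{g\in F:ag\in F\}|\ge(1-\varepsilon)|F|\qquad(a\in A),
\]
namely a large box times the torsion subgroup. Choose $D\ge1$ with $D|1/g-1/g'|>2$ for distinct $g,g'\in F$, and put $N:=\lceil1/\varepsilon\rceil$. Choose $h>0$, and then $\gamma_0$, so that for $\gamma\ge\gamma_0$
\[
h\max_{g\in F}|g|\le\delta,\qquad Dh(2K)^N\le\delta,\qquad K\tau\le h\min\{1,\ 2\varepsilon\min_{g\in F}|g|\}.
\]

If $|x_j|\ge Dh$, the intervals $Y_{j,g}:=[x_j/g-h,\,x_j/g+h]$, $g\in F$, are disjoint. Let $Y_j$ be their union. Draw one infinite sequence of independent uniform points from a bounded interval containing all $Y_j$. If the first point $\omega$ that falls in $Y_j$ lies in $Y_{j,g}$, put $z'_j:=g\omega$. Independently, choose $u$ uniformly from $\{Dh(2K)^\nu:1\le\nu\le N\}$. Set $z_j:=z'_j$ if $|x_j|\ge u$, and $z_j:=0$ otherwise. Then $\|z-x\|_\infty\le\delta$.

A row in $I_\gamma(x)$ with a single entry, in column $j$, has $|x_j|<K\tau\le u$ and is satisfied by $z$. For a row in $I_\gamma(x)$ with two entries, name its columns so that $|x_j|\le|x_k|$. It reads $x_k=ax_j$ for some $a\in A$, and $|x_k-ax_j|<K\tau$. If $|x_k|<u$, then $z$ satisfies it. If $|x_j|<u$, then $|x_k|<Ku+h\le2Ku$. So the event $|x_j|<u\le|x_k|$ has probability at most $1/N\le\varepsilon$.

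Now condition on a value $u\le|x_j|$. If $g,ag\in F$, the centers of $Y_{j,g}$ and $Y_{k,ag}$ differ by at most $2\varepsilon h$. The union $Z$ of the sets $Y_{j,g}\cap Y_{k,ag}$ thus has measure at least $(1-2\varepsilon)2h|F|$. It follows that $Y_j\cup Y_k$ has measure at most $(1+2\varepsilon)2h|F|$. The first point that falls in $Y_j\cup Y_k$ lies in $Z$ with probability at least $1-4\varepsilon$, and in that case $z_k=az_j$.

Each row in $I_\gamma(x)$ is therefore violated with probability at most $5\varepsilon$, which proves the lemma.
\end{proof}

The second lemma adapts the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR}. The resulting system is thinned by a sample compression argument; see \cite{FWa}.

\begin{lemma}\label{lem:three}
Let $\alpha=(\alpha_1,\dots,\alpha_k)$ be a stencil with $k\ge3$. There are constants $c,\Delta>0$ with the following property. For every positive integer $N$ there are an $m\times n$ matrix $B\in\mathcal G(\{\alpha\})$, with at most $\Delta$ nonzero entries per column, and a vector $b$ such that $\|Bb\|_\infty\le1/N$ and, for $\phi=\phi_b$,
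\[
\inf\Phi\ge c(m+n).
\]
\end{lemma}
\begin{proof}
All intervals in this proof consist of integers. Take $k$ groups of columns, indexed by $[0,2N)$, $[0,2N)$, $[0,4N)$ and $k-3$ copies of $[0,N)$. Thus $n=(k+5)N$. Multiply the entries of $x$ in these groups by $\alpha_1,\alpha_2,-\alpha_3,\alpha_4,\dots,\alpha_k$, respectively, and call the resulting functions $f,g,h,w_4,\dots,w_k$. The \emph{full system} consists of the rows
\[
f(i)+g(j)-h(i+j+e)+\sum_{\nu=4}^kw_\nu(l_\nu),
\]
where $i,j\in[0,2N)$, $e\in\{0,1\}$ and $l\in[0,N)^{k-3}$. All of them have stencil $\alpha$. Define $b$ by $f(v)=g(v)=h(v)=v/N$ and $w_\nu=0$. Its residuals are at most $1/N$ in absolute value.

Call $x$ \emph{flat} if $h(v+N)=h(v)$ for more than half of the $v\in[N,2N)$. For such a $v$, two entries of $x$ agree while the corresponding entries of $b$ differ by $1/|\alpha_3|$. These pairs are disjoint, so
\begin{equation}\label{flat}
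\phi_b(x)\ge\tfrac14LN(2|\alpha_3|)^{-q}\qquad\text{if $x$ is flat}.
\end{equation}

We claim that a vector violating less than a fraction $1/48$ of the full system is flat. For some $l$ it violates fewer than $N^2/6$ of the $8N^2$ rows $(i,j,e)$. Fix this $l$, and put $H_\sigma(v):=h(v+\sigma)-h(v)$ for $v\in[N,2N)$ and $0\le\sigma\le N$. Given $\sigma<N$, associate with each $(i,v)\in[0,N)\times[N,2N)$ the three rows
\[
(i,\,v-i,\,0),\qquad(i+\sigma,\,v-i,\,0),\qquad(i+\sigma,\,v-i,\,1).
\]
Each of the three maps is injective, so fewer than $N^2/2$ pairs are associated with a violated row. For some $i$, all three rows therefore hold for more than half of the $v$. For these $v$, subtraction gives
\[
H_\sigma(v)=f(i+\sigma)-f(i)=H_{\sigma+1}(v).
\]
So $H_\sigma$ and $H_{\sigma+1}$ have the same strict majority value. Since $H_0=0$, the majority value of $H_N$ is $0$. This proves the claim.

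Next sample $m_0:=Dn$ rows independently and uniformly from the full system, where $D\ge2$ is a large absolute integer. Fix a set $J$ of at most $n$ sample positions and condition on the rows in these positions. If some nonflat vector satisfies them, fix one such vector $x_J$. There are at least $m_0/2$ other positions. By Hoeffding's inequality, $x_J$ violates at least $m_0/192$ sampled rows, except with probability at most $\exp(-m_0/96^2)$. The number of sets $J$ is at most $(3D)^n$. For large $D$, with probability greater than $1/2$, no exception occurs.

In that event every nonflat $x$ violates at least $m_0/192$ sampled rows. Indeed, let $J$ index a basis of the sampled rows satisfied by $x$. Then $x_J$ is defined and satisfies every sampled row that $x$ satisfies.

A random row contains a given column with probability at most $1/N$. So a sampled row shares a column with at most $k(k+5)D$ others on average. Delete the rows that share a column with at least $\Delta:=1000k(k+5)D$ others. By two applications of Markov's inequality, at most $m_0/500$ rows are deleted, with probability at least $1/2$.

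Choose a sample for which both events occur, and let $B$ consist of the remaining rows. Each column has at most $\Delta$ nonzero entries, and every nonflat $x$ has $\|Bx\|_0\ge m_0/400$. Together with \eqref{flat} and $m+n\le(D+1)(k+5)N$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:st}
Let $\mathcal S$ be a nonempty finite set of stencils.
\begin{itemize}
\item[(i)] If every stencil has at most two entries, then $E_{\mathcal G(\mathcal S)}(\gamma)\to0$ as $\gamma\to\infty$.
\item[(ii)] Otherwise $\inf_{\gamma>0}E_{\mathcal G(\mathcal S)}(\gamma)>0$, and for every $\gamma$ the ratio $\inf\Psi_\gamma/\inf\Phi$ can be arbitrarily small. Both statements hold already for the functions \eqref{den} and for matrices with a bounded number of nonzero entries per column.
\end{itemize}
\end{theorem}
\begin{proof}
In case (i), Lemmas \ref{lem:two} and \ref{lem:move} give
\[
\limsup_{\gamma\to\infty}E_{\mathcal G(\mathcal S)}(\gamma)\le\lambda(5\varepsilon+\sqrt\delta)+2L\delta^{q/2}
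\]
for all small $\varepsilon,\delta>0$. In case (ii), the problems of Lemma \ref{lem:three} satisfy $\inf\Phi\ge c(m+n)$ and $0\le\inf\Psi_\gamma\le\Psi_\gamma(b)\le\lambda\gamma mN^{-p}$. Let $N\to\infty$.
\end{proof}

\section{Conclusions and extensions}\label{sec:con}
Condition H\ref{H1} characterizes the data fitting functions for which the capped $\ell_p$ approximation converges for all $B$ and $\lambda$. Under H\ref{H2}, uniformity in the dimension is governed by the structure of $B$. Take $p=q=2$ and require a worst-case gap of at most $\varepsilon(m+n)$. For first differences on graphs, the least sufficient $\gamma$ has order $\varepsilon^{-2}$. For local integer matrices on planar images, it is $\log\gamma$ that has order $\varepsilon^{-2}$. For the stencil $(1,-2,1)$ placed on arbitrary triples, no $\gamma$ suffices once $\varepsilon$ is small.

The proofs of Theorems \ref{thm:loc} and \ref{thm:st} use the penalty only through the inequalities
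\[
|\{i:|y_i|\ge\tau\}|\le\psi_\gamma(y)\le\min\{\|y\|_0,\ C\gamma\|y\|_p^p\}.
\]
Both theorems therefore hold for $\sum_i\chi(y_i/\tau)$ whenever $0\le\chi(t)\le\min(1,C|t|^p)$ for all $t$ and $\chi(t)=1$ for $|t|\ge1$. The normalized SCAD and MCP penalties are of this kind.

\section{Appendix}
We give the layout used in Step 3 of Proposition \ref{prop:rob}, with the notation of that proof. Reserving separate tracks for the levels of a recursive decomposition is a standard idea in circuit layout \cite{Le}.

\begin{lemma}\label{lem:lay}
For $d\ge2$, the copies can be chosen and placed in $\{1,\dots,S_0\}^d$ so that each site carries at most $2d+2$ of them and the copies in any one row are at $\ell_\infty$ distance at most $1$.
\end{lemma}
\begin{proof}
Write a site as $(w,h)$, with \emph{base} $w\in\Z^{d-1}$ and \emph{height} $h\in\Z$. Let $\Gamma_i$ be the set of odd multiples of $2^i$. These sets are disjoint. For $i<r$, each side of a cube of depth $i+1$ contains
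\begin{equation}\label{room}
S_{i+1}/2^{i+1}=\Lambda2^{i-1}\kappa_i/M_i\ge4dN_i^3\kappa_i
\end{equation}
elements of $\Gamma_i$, by \eqref{Lam}. A \emph{post} for a variable in a cube $Q$ consists of one copy at each site of $Q$ with a given base, with consecutive copies joined by equality rows.

\emph{Variables.} A cube of depth $r$ has exactly one circuit and $T_r$ sites. Place $y_1,\dots,y_{T_r}$ along a Hamiltonian path of the cube, and place $y_0$ at the site of $y_1$. Impose the rows of this circuit on these copies. Then extend the input and the output to posts in this cube.

At depth $i<r$, number the variables and the rows of all circuits in the same way, using numbers from $1$ to $N_i^2$. Give variable number $a$ of $(Q,c)$ a post in $Q$. For $\nu<d$, the $\nu$-th coordinate of its base is the $(N_i^2c_\nu+a)$-th element of $\Gamma_i$ in the $\nu$-th side of $Q$. There are enough elements by \eqref{room}. The posts of depth less than $r$ are disjoint, because a site on such a post determines $i$, then $Q$, and then $c$ and $a$.

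\emph{Paths.} Consider a row owned by $(Q,c)$ at depth $i<r$. Choose one of its variables that is owned by $(Q,c)$, and call its post the \emph{home} post. The row has at most two other variables. Join the base of each of their posts to the home base by the lattice path that corrects the coordinates $1,\dots,d-1$ in turn. Such a path lies in $d-1$ axis-parallel lines of $\Z^{d-1}$, one for each direction. We call them lines of the row. Two rows of circuits with the same cube $Q$ \emph{conflict} if they have a line in common.

To count conflicts, fix $Q$, a line in direction $\nu$, a row number, and one of the two paths of that row. Suppose that this path of $(Q,c)$ has the given line. For $\nu'\ne\nu$, the $\nu'$-th coordinate of the line is a base coordinate of a specified variable of $(Q,c)$ or of a specified child. If $i<r-1$, this determines $\lfloor c_{\nu'}/\rho_i\rfloor$. If $i=r-1$, then $\kappa_i=\rho_i$. In both cases there are at most $\rho_i$ choices for $c_{\nu'}$, and at most $\kappa_i$ choices for $c_\nu$.

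A line thus belongs to at most $2N_i^2\rho_i^{d-2}\kappa_i\le2N_i^3\kappa_i$ rows with cube $Q$. A row has at most $2(d-1)$ lines, so it conflicts with fewer than $4dN_i^3\kappa_i$ others.

\emph{Heights.} For a link row, let $Q'$ be the cube of the child involved. For any other row, let $Q'$ be any subcube of $Q$ of depth $i+1$. All posts of the row reach every height of $Q'$. By \eqref{room}, we can greedily give each row a height of $Q'$ in $\Gamma_i$ so that conflicting rows get different heights.

At that height, put a new copy of the relevant variable at each site of each path of the row. Join consecutive copies, and join the first one to the copy of the same variable on its post. Impose the row on the copies that now lie together on the home post. The copies of each variable form a tree, and every row involves only equal or adjacent sites.

\emph{Load.} If a site $(w,h)$ lies on a path, then $h$ determines the depth $i$ and the site determines $Q$. For each of the $d-1$ directions, at most one row with cube $Q$ and height $h$ has the line through $w$ in that direction. The site therefore carries at most $2(d-1)$ copies from paths. It also lies on at most one post of depth less than $r$ and at most two posts of depth $r$, and it carries at most one further variable of depth $r$. The total is at most $2d+2$.
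\end{proof}

\end{document}
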